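\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\err}{g^{\mathcal{E}}}

\title{Simplifying the optimality guarantee of anchored confidence\\ via orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joo and Klabjan bounded the optimality gap of self-training when pseudo labels are smoothed by a temporal ensemble. Their analysis of the gain from smoothing rests on a closed-form lemma from knowledge distillation and a chain of correlation estimates. We replace both by the fact that an altitude of a triangle is no longer than a side through the same vertex. Together with a three-line descent estimate, this gives a short, self-contained proof with sharper bounds and no sign condition on the ensemble. We also find that one term of the printed statement needs a correction. Its global Polyak--{\L}ojasiewicz hypothesis holds only for inputs that vanish almost surely. When the hypothesis is imposed only on the iterates, as it is here, the printed term is wrong in a two-point example, and our corrected bound is attained there.
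\end{abstract}

\section{Introduction}
We study the convergence of self-training, which adapts a classifier to unlabeled data by fitting the classifier's own predictions. Under a distribution shift many of these pseudo labels are wrong, so the stochastic gradients are both biased and noisy. Anchored confidence (\texttt{AnCon}), due to Joo and Klabjan \cite{jk}, mixes each pseudo label with an average of earlier confident predictions.

Their main guarantee \cite[Theorem 3.2]{jk} has two parts. First, stochastic gradient descent (SGD) approaches the optimal loss up to a pseudo-label bias and a neighborhood size $N(\lambda)$, where $\lambda$ is the mixing coefficient. Second, the best coefficient $\lambda^\dagger$ shrinks this neighborhood by a factor that depends on the quality of the ensemble. The first part is a descent argument. For the second, they import a formula for $N(\lambda^\dagger)/N(0)$ from \cite{spa} and estimate it in several stages, one of which needs a sign condition. This raises a question: \textit{Can the gain from smoothing be bounded without computing it?}

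It can. After one coordinate is appended to the gradients, $N(\lambda)$ becomes a multiple of the squared distance from a fixed point to a point moving on a line. The ratio $N(\lambda^\dagger)/N(0)$ is then a squared sine, and a single triangle bounds it.

We make three contributions.
\textbf{1)} We give a proof that invokes no outside lemma; all of it is in Appendix \ref{app:main}.
\textbf{2)} The proof lowers the bias term from $8C^2\err/\mu$ to $4C^2(\err)^2/\mu$, where $\err$ is the pseudo-label error rate. It also sharpens the ratio bound and removes the sign condition.
\textbf{3)} We show that the last substitution in the original proof is valid under the printed hypotheses only because they are degenerate, and that the resulting inequality fails once they are relaxed to cover nonzero inputs (Section \ref{sec:compare}).

\section{Background}
\textbf{Notation and setup }
Let $(X,Y)$ take values in $\R^d\times\{1,\dots,K\}$, with $K\ge2$ and $\|X\|\le C$ almost surely. Norms $\|\cdot\|$ are Euclidean, $e_k$ is the $k$th basis vector of $\R^K$, and $p(x)=\E[e_Y\mid X=x]$. As in \cite{jk}, the model is
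\[
f_\theta(x)=\operatorname{softmax}(\Theta_1^\top x,\dots,\Theta_K^\top x),\qquad \theta=(\Theta_1,\dots,\Theta_K)\in\R^{dK}.
\]
With $H(f,q)=-\sum_k q_k\log f_k$, the loss is $l(\theta)=\E H(f_\theta(X),p(X))$, and $\theta^*$ denotes a minimizer. We write $f^*=f_{\theta^*}$ and $\Delta(\theta)=l(\theta)-l(\theta^*)$.

A minibatch $\xi=(X_1,\dots,X_b)$ consists of samples from the law of $X$, and its loss is $l_\xi(\theta)=\frac1b\sum_i H(f_\theta(X_i),p(X_i))$. For $h:\R^d\to\R^K$, put
\[
J_\xi h=\frac1b\sum_{i=1}^b h(X_i)\otimes X_i\in\R^{dK}.
\]
If the coordinates of a target $q(x)$ sum to one, differentiating the minibatch cross-entropy against $q$ gives $J_\xi(f_\theta-q)$. Since $\|h\otimes x\|=\|h\|\,\|x\|$, Jensen's inequality gives
\begin{equation}\label{eq:J}
\|\E J_\xi h\|\le C\,\E\|h(X)\|,\qquad \E\|J_\xi h\|^2\le C^2\,\E\|h(X)\|^2 .
\end{equation}

\textbf{Self-training with anchored confidence }
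Let $\theta_0,\dots,\theta_m$ be the past parameters, and let $\hat y(x)$ be the one-hot prediction of $f_{\theta_m}$. The temporal ensemble $\bar f(x)$ averages the one-hot predictions of those $\theta_i$ whose confidence $\max_k f_{\theta_i}(x)_k$ exceeds $\sum_{j\le i}(1-\beta)\beta^{i-j}c_j$. Here $\beta\in(0,1)$, and $c_j$ is the mean confidence of $\theta_j$ on a minibatch. Our main theorem uses only that $\bar f(x)$ is a probability vector, so it covers all other normalized weights as well.

Outer iteration $m$ starts at $\theta_{m,0}=\theta_m$ and takes $T$ steps
\begin{equation}\label{eq:sgd}
\theta_{m,t+1}=\theta_{m,t}-\gamma J_{\xi_t}(f_{\theta_{m,t}}-\tilde y),\qquad \tilde y=(1-\lambda)\hat y+\lambda\bar f,
\end{equation}
where the $\xi_t$ are fresh independent copies of $\xi$. It returns $\theta_{m+1}=\theta_{m,T}$. The choice $\lambda=0$ is vanilla self-training.

\section{Label smoothing as an orthogonal projection}
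Section \ref{sec:lift} rewrites the neighborhood size as a distance. Section \ref{sec:main} states the resulting guarantee, and Section \ref{sec:compare} compares it with the printed one. Except in Corollary \ref{cor:outer}, we condition on the history up to $\theta_m$, so that $\hat y$ and $\bar f$ are fixed.

\subsection{The neighborhood size as a squared distance}\label{sec:lift}
Define
\[
U=J_\xi(f^*-\hat y),\qquad V=J_\xi(\bar f-\hat y),\qquad \hat g=\E V,\qquad \sigma_*^2=\E\|U\|^2,\qquad \sigma^2=\E\|V\|^2 .
\]
In the notation of \cite{jk}, $U=\nabla\tilde l_\xi(\theta^*)$ and $V=\hat g_\xi$. Let $L$ be the smoothness constant of $l$, and abbreviate $\rho=2\|\hat g\|^2/(L\gamma)$. The neighborhood size and mixing coefficient of \cite{jk} are
\[
N(\lambda)=\lambda^2\|\hat g\|^2+\frac{L\gamma}{2}\,\E\|U-\lambda V\|^2,\qquad
\lambda^\dagger=\frac{\E\langle U,V\rangle}{\sigma^2+\rho}.
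\]
If $\sigma=0$, then $N$ is constant and we set $\lambda^\dagger=0$.

One extra coordinate merges the two terms of $N$. Give random vectors in $\R^{dK+1}$ the inner product $\E\langle\cdot,\cdot\rangle$, with norm $|\cdot|$. Then
\begin{equation}\label{eq:lift}
N(\lambda)=\frac{L\gamma}{2}\,|A-\lambda B|^2,\qquad\text{where}\quad A=(U,0),\quad B=(V,\sqrt\rho).
\end{equation}

\subsection{Bounding the optimality gap}\label{sec:main}
The quality of the pseudo labels and of the ensemble is measured by
\[
\err=\Pr(\hat y(X)\ne e_Y),\qquad g^{KL}=\E\,D_{KL}\big(f^*(X)\,\|\,\bar f(X)\big).
\]
We prove the following theorem in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Run \eqref{eq:sgd} with any real $\lambda$. Suppose that $l$ is $L$-smooth, is $\cL$-smooth in expectation, and satisfies the $\mu$-Polyak--{\L}ojasiewicz (PL) inequality on a set containing the iterates (Assumptions \ref{a:smooth}--\ref{a:pl}). If $0<\gamma\le\mu/(4L\cL)$, then for $0\le t\le T$,
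\begin{equation}\label{eq:gap}
\E\Delta(\theta_{m,t})\le(1-\gamma\mu)^t\Delta(\theta_m)+\frac{4C^2}{\mu}(\err)^2+\frac2\mu N(\lambda).
\end{equation}
Moreover, $\lambda^\dagger$ minimizes $N$, so $N(\lambda^\dagger)\le N(0)$. If $\sigma_*,\sigma>0$, then
\begin{equation}\label{eq:ratio}
\frac{N(\lambda^\dagger)}{N(0)}\le\frac{2C^2g^{KL}+\rho}{\max(\sigma_*^2,\ \sigma^2+\rho)} .
\end{equation}
\end{theorem}

Inequality \eqref{eq:ratio} describes the triangle with vertices $0,A,B$. Its left side is the squared sine of the angle at $0$. Its numerator bounds the squared length of the opposite side, and its denominator is the squared length of the longer adjacent side. Thus a small $g^{KL}$ forces a large relative reduction when $\rho$ is also small.

Iterating \eqref{eq:gap} gives a bound for the whole run (Appendix \ref{app:cor}).

\begin{corollary}\label{cor:outer}
Let $\err_j$, $N_j$ and $\lambda_j^\dagger$ be the quantities above at outer iteration $j$, and use $\lambda=\lambda_j^\dagger$ there. Suppose that the hypotheses of Theorem \ref{thm:main} hold for $\hat T$ outer iterations. With $r=(1-\gamma\mu)^T$ and expectations over the whole run,
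\[
\E\Delta(\theta_{\hat T})\le r^{\hat T}\Delta(\theta_0)+\frac1\mu\sum_{j=0}^{\hat T-1}r^{\hat T-1-j}\,
\E\big[4C^2(\err_j)^2+2N_j(\lambda_j^\dagger)\big].
\]
\end{corollary}

This strengthens \cite[Corollary 3.2.1]{jk}, which has $r^{\hat T-1}$ in the first term and $8C^2\err_j$ in the sum.

\subsection{Recovering the original statement}\label{sec:compare}
Theorem 3.2 of \cite{jk} has the same model, step size and smoothness assumptions, but requires the PL inequality on all of $\R^{dK}$. Its first part asserts $N(\lambda^\dagger)\le N(0)$, together with \eqref{eq:gap} at $\lambda=\lambda^\dagger$ with bias term $8C^2\err/\mu$. Both follow from Theorem \ref{thm:main}, because $\err\le1$.

For the second part, the denominator in \eqref{eq:ratio} is at least $\sigma_*\sigma$ and at least $\sigma^2$. Since the ratio is also at most one,
\begin{equation}\label{eq:old}
\frac{N(\lambda^\dagger)}{N(0)}\le
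\min\left(1,\ 2\min\Big(1,\frac{C^2g^{KL}}{\sigma_*\sigma}\Big)+\frac{2\|\hat g\|^2}{L\gamma\sigma^2}\right).
\end{equation}
The original proof reaches this bound in its penultimate step, under the additional condition $\E\langle U,V\rangle\ge0$. Its last step produces the printed bound, which is \eqref{eq:old} with $\|\hat g\|^2$ replaced by $C^2g^C$, where
\[
g^C=\|\E\bar f(X)-\E\hat y(X)\|^2 .
\]
However, $\hat g=\E[(\bar f(X)-\hat y(X))\otimes X]$ need not vanish when $\bar f-\hat y$ has mean zero. The next proposition, proved in Appendix \ref{app:prop}, determines the status of this step.

\begin{proposition}\label{prop:printed}
\textup{(a)} If the PL inequality holds on all of $\R^{dK}$, then $X=0$ almost surely. In particular, $\|\hat g\|^2=0\le C^2g^C$.

\textup{(b)} There are a distribution and a history that satisfy the hypotheses of Theorem \ref{thm:main} with $\lambda=\lambda^\dagger$, for every $T$, such that
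\[
\E\langle U,V\rangle>0,\qquad g^{KL}=g^C=0,\qquad \frac{N(\lambda^\dagger)}{N(0)}=\frac{400}{401}.
\]
In this example the printed upper bound is $0$, whereas \eqref{eq:ratio} is an equality.
\end{proposition}

Part (a) disposes of the last step under the literal hypotheses of \cite{jk}. It does so only vacuously, since then $N\equiv0$ and the ratio is undefined. Part (b) shows that the step cannot be kept when the PL inequality is required only on the iterates. For nonzero inputs we therefore prove the second part with $\|\hat g\|^2$ in place of $C^2g^C$. Every other conclusion holds with the original or better constants, and the proof of Theorem \ref{thm:main} makes no use of (a).

\section{Related work}
\textbf{Distillation and biased SGD }
The closest work is \cite{jk}, which contains the only earlier proof of the guarantee known to us. It adapts the partial variance reduction analysis of Safaryan, Peste and Alistarh \cite{spa}, from which $N$ and its optimal coefficient originate. Our descent estimate is a condensed form of the one in these two papers, and we claim no new idea for it. Related estimates appear for SGD under expected smoothness \cite{gsl} and for biased SGD \cite{as}.

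The difference lies in the ratio bound. The proof in \cite{jk} starts from a closed form taken from \cite[Lemma 1]{spa}. It factors out a correlation and bounds it below by polarization and the arithmetic--geometric mean inequality. It then truncates and squares that bound using the sign condition, and finishes with $1-(1-u)^2/(1+v)\le2u+v$. None of these steps is needed here.

\textbf{Projections and control variates }
Viewing an optimal control variate coefficient as a Hilbert space projection is classical; see, for example, \cite{gs}. The altitude inequality is elementary geometry and is a relative of the Dunkl--Williams inequality \cite{dw}. Our contribution is to apply these facts to the lifted vectors in \eqref{eq:lift}.

\textbf{The PL inequality for logistic losses }
Karimi, Nutini and Schmidt \cite{kns} observed that logistic regression satisfies the PL inequality on compact sets. It is also known that bounded gradients obstruct the global inequality \cite{kns2}; Sontag \cite{sontag} explains this for the logistic loss. Proposition \ref{prop:printed}(a) is that observation in the setting of \cite{jk}.

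\section{Conclusion}
The optimality guarantee of \texttt{AnCon} follows from one descent estimate and one triangle. The argument sharpens both bounds and shows that the gain from smoothing depends on the mean gradient correction $\hat g$, which label marginals alone do not control. Appendix \ref{app:more} covers the separate ensemble error bound of \cite{jk} and discusses limitations.

\appendix

\section{Proof of claims}
\subsection{Assumptions}
The constants $L$, $\cL$ and $\mu$ are positive.

\begin{assumption}[Smoothness]\label{a:smooth}
For all $\theta,\theta'$, we have $l(\theta')\le l(\theta)+\langle\nabla l(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2$.
\end{assumption}

\begin{assumption}[Expected smoothness]\label{a:es}
For all $\theta$, we have $\E\|\nabla l_\xi(\theta)-\nabla l_\xi(\theta^*)\|^2\le2\cL\Delta(\theta)$.
\end{assumption}

\begin{assumption}[PL inequality on the iterates]\label{a:pl}
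There is a set $\Omega$ that almost surely contains $\theta_{m,0},\dots,\theta_{m,T}$ and on which $\|\nabla l\|^2\ge2\mu\Delta$.
\end{assumption}

The assumptions of \cite{jk} are the case $\Omega=\R^{dK}$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{The optimality gap.}
Assumption \ref{a:smooth} at $\theta'=\theta-\nabla l(\theta)/L$, and Assumption \ref{a:es} with Jensen's inequality, give $\|\nabla l\|^2\le2\min(L,\cL)\Delta$. So either $\Delta=0$ on $\Omega$, and \eqref{eq:gap} is trivial, or $\mu\le\min(L,\cL)$. We may therefore assume $\gamma\mu\le1/4$.

Fix $\theta\in\Omega$ and let $a=\nabla l(\theta)$. The stochastic gradient in \eqref{eq:sgd} is $D+R$, where
\[
D=J_\xi(f_\theta-f^*)=\nabla l_\xi(\theta)-\nabla l_\xi(\theta^*),\qquad R=J_\xi(f^*-\tilde y)=U-\lambda V .
\]
Since $\E D=a$, smoothness shows that the next iterate $\theta^+$ satisfies
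\begin{align*}
\frac{\E\Delta(\theta^+)-\Delta(\theta)}{\gamma}
&\le-\langle a,a+\E R\rangle+\tfrac{L\gamma}{2}\E\|D+R\|^2\\
&\le\Big(-\tfrac34\|a\|^2+L\gamma\,\E\|D\|^2\Big)+\Big(\|\E R\|^2+L\gamma\,\E\|R\|^2\Big)\\
&\le-\mu\Delta(\theta)+2\|\E U\|^2+2N(\lambda).
\end{align*}
The second line uses $\|a/2+\E R\|^2\ge0$ and $\|D+R\|^2\le2\|D\|^2+2\|R\|^2$. The third uses $\|a\|^2\ge2\mu\Delta(\theta)$, $L\gamma\,\E\|D\|^2\le\frac\mu2\Delta(\theta)$, and $\|\E R\|^2\le2\|\E U\|^2+2\lambda^2\|\hat g\|^2$.

Because $\E[(f^*(X)-e_Y)\otimes X]=\nabla l(\theta^*)=0$, and distinct basis vectors are $\sqrt2$ apart,
\[
\|\E U\|=\big\|\E[(e_Y-\hat y(X))\otimes X]\big\|\le\sqrt2\,C\err .
\]
Iterating the one-step bound and using $\gamma\sum_{i\ge0}(1-\gamma\mu)^i=1/\mu$ gives \eqref{eq:gap}.

\medskip
\textbf{The ratio.}
If $\sigma=0$, there is nothing to prove. Otherwise $\lambda^\dagger=\E\langle A,B\rangle/|B|^2$, so $\lambda^\dagger B$ is the orthogonal projection of $A$ onto the line $\R B$. By \eqref{eq:lift}, $\lambda^\dagger$ minimizes $N$.

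Suppose also that $\sigma_*>0$, and let $\varphi\in[0,\pi]$ be the angle between $A$ and $B$. The distance from $A$ to $\R B$ is $|A|\sin\varphi$, and the distance from $B$ to $\R A$ is $|B|\sin\varphi$. Neither exceeds $|A-B|$. Hence
\[
\frac{N(\lambda^\dagger)}{N(0)}=\sin^2\varphi\le\frac{|A-B|^2}{\max(|A|^2,|B|^2)}
=\frac{\E\|U-V\|^2+\rho}{\max(\sigma_*^2,\ \sigma^2+\rho)} .
\]
Finally, $U-V=J_\xi(f^*-\bar f)$, so \eqref{eq:J} gives
\[
\E\|U-V\|^2\le C^2\,\E\|f^*(X)-\bar f(X)\|^2\le2C^2g^{KL}.
\]
The last step is a weak form of Pinsker's inequality. To prove it, sum $u\log(u/v)-u+v\ge\frac12(u-v)^2$ over the coordinates. This scalar bound holds for $u,v\in(0,1]$ by Taylor's theorem at $u=v$, since the left side has second derivative $1/u\ge1$. A zero coordinate of $\bar f(x)$ makes the divergence at $x$ infinite. This proves \eqref{eq:ratio}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:outer}}\label{app:cor}
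\begin{proof}
As above, we may assume $\gamma\mu\le1/4$, so that $r>0$. Averaging \eqref{eq:gap} at $t=T$ over the history gives
\[
\E\Delta(\theta_{j+1})\le r\,\E\Delta(\theta_j)+\tfrac1\mu\E\big[4C^2(\err_j)^2+2N_j(\lambda_j^\dagger)\big].
\]
Multiply by $r^{\hat T-1-j}$ and sum over $0\le j<\hat T$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:printed}}\label{app:prop}
\begin{proof}
(a) By \eqref{eq:J}, $\|\nabla l\|\le\sqrt2\,C$ everywhere, so the global PL inequality gives $\Delta\le C^2/\mu$ everywhere. The loss $l$ is convex, and a convex function bounded above on $\R^{dK}$ is constant. Its Hessian in the block $\Theta_1$ at $\theta=0$ is $\frac1K(1-\frac1K)\E[XX^\top]$. This matrix must vanish, so $X=0$ almost surely.

(b) Take $d=1$, $K=2$ and $C=1$. Let $X$ be uniform on $\{-1,1\}$, and let $Y$ be uniform and independent of $X$. Put $z=\Theta_1-\Theta_2$ and $s(z)=1/(1+e^{-z})$. For every minibatch,
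\[
l_\xi(\theta)=l(\theta)=\log\big(2\cosh(z/2)\big),\qquad \|\nabla l(\theta)\|^2=\tfrac12\tanh^2(z/2).
\]
Thus $\theta^*=0$ is a minimizer and $f^*=(\frac12,\frac12)$. The Hessian has norm at most $\frac12$, so Assumptions \ref{a:smooth} and \ref{a:es} hold with $L=\cL=\frac12$. Choose $\gamma=\mu=\frac1{100}$, which satisfies $\gamma=\mu/(4L\cL)$.

Both Theorem \ref{thm:main} and the original theorem treat the history as given. We prescribe $m=1$, $\theta_0=(-1,1)$ and $\theta_1=(1,-1)$. Each $\theta_i$ has confidence $s(2)$ at both inputs, which exceeds its threshold $(1-\beta^{i+1})s(2)$. The two predictions always disagree, so $\bar f=(\frac12,\frac12)=f^*$. Also, $\hat y(1)=e_1$ and $\hat y(-1)=e_2$. Hence $g^{KL}=g^C=0$ and $U=V=(-\frac12,\frac12)$ for every minibatch. It follows that
\[
\E\langle U,V\rangle=\sigma_*^2=\sigma^2=\|\hat g\|^2=\tfrac12,\qquad \rho=200,\qquad \lambda^\dagger=\tfrac1{401}.
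\]
Therefore $N(\lambda^\dagger)/N(0)=(1-\lambda^\dagger)^2+400(\lambda^\dagger)^2=\frac{400}{401}$. This equals $200/(200+\frac12)$, the right side of \eqref{eq:ratio}.

It remains to check Assumption \ref{a:pl}. The update \eqref{eq:sgd} is $z\mapsto z-2\gamma\big(s(z)-\frac{801}{802}\big)$, started at $z=2$. This map is increasing, moves $2$ upward, and fixes $\log801<7$. All iterates thus lie in $\Omega=\{\theta:2\le z\le7\}$, where
\[
\|\nabla l\|^2\ge\tfrac12\tanh^2(1)>\tfrac14>\mu z\ge2\mu\log\cosh(z/2)=2\mu\Delta .\qedhere
\]
\end{proof}

\section{Additional results and discussions}\label{app:more}
\subsection{The error of the temporal ensemble}
The other theorem of Joo and Klabjan \cite[Theorem 3.1]{jk} is not needed above. It is an instance of Chernoff's method \cite{chernoff}, and for completeness we record their argument in compressed form.

Fix an input with $Q\ge1$ accepted predictions. Suppose that the events that these predictions are correct are mutually independent, with probabilities $p_i$ of mean $\bar p>\frac12$. (The condition in \cite{jk} is phrased for pairs, but the proof there uses mutual independence.) The plurality vote can be wrong only if the number $S$ of correct predictions is at most $Q/2$. With $\tau=1/(2\bar p)<1$,
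\[
\Pr(S\le Q/2)\le\E\tau^{S-Q/2}=\tau^{-Q/2}\prod_{i=1}^Q\big(1-(1-\tau)p_i\big)\le\tau^{-Q/2}e^{-(1-\tau)Q\bar p}.
\]
The right side equals $\exp\big(-\frac Q2(2\bar p-1-\log(2\bar p))\big)$, which is their bound.

\subsection{Limitations}
As in \cite{jk}, the analysis concerns linear softmax models, and $\lambda^\dagger$ depends on the unknown $\theta^*$. The inequality $N(\lambda^\dagger)\le N(0)$ compares upper bounds on two optimality gaps; it does not compare the gaps themselves. Finally, the constant $\mu$ in Assumption \ref{a:pl} depends on the region that the iterates visit and may deteriorate as that region grows.

\end{document}
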